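# Traffic Light Coordination Over a Two-Way Artery Including Transit Delays Is Strongly NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-way artery with $N$ fixed-cycle traffic lights, modeled by fluid queues with transit delays and without turns or blocking. We prove that choosing the offsets that minimize the mean total queue content is strongly NP-hard. It is even NP-hard to come within an additive error $N^{1-\varepsilon}$ of the optimum, for any $\varepsilon>0$. This holds for identical lights with equal GREEN and RED times, so that the only input is the list of transit times. The two degrees of saturation can be any fixed rationals $0<x<x'\le1$ with $1-x'\le(1-x)/8$, for example 60% and 95%. Arrivals may be constant or, if $x'<1$, Poisson. The exponent cannot be raised to one, since an error $o(N)$ is attainable in polynomial time.

## I. INTRODUCTION

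The basic multi-intersection Traffic Light Control (TLC) problem is to time the lights of one artery so as to minimize waiting. With one-directional traffic and identical lights, the solution is a "green wave". With bi-directional traffic, the transit delays generally make the two green waves incompatible, and a compromise must be computed.

Methods with global guarantees usually simplify the cost in one of three ways:

- *(i)* They maximize the width of the bands in which vehicles never stop [3].
- *(ii)* They assume that the delay on a link depends only on the offset between its two ends [4]–[6]. An artery can then be optimized link by link. This is exact when both directions are saturated, the regime studied by Newell [7].
- *(iii)* They replace flows by sinusoids, for which a semidefinite relaxation has a constant approximation ratio [8].

Exact results also exist for a single vehicle on an equally spaced street [9].

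The full fluid dynamics were analyzed in [10] for given signal timings. Chen and Cassandras [1], [2] optimize such dynamics using Infinitesimal Perturbation Analysis (IPA). Their gradient estimators are computationally scalable, and their simulations show reduced waiting for both one-directional and bi-directional traffic. This leaves open whether any scalable method can be guaranteed to approach the best coordination. Signal coordination is NP-hard on general networks [11], [12], but those reductions design the network. Bi-directional scheduling on a path is also hard [13], in a model where opposing vehicles share a track and are scheduled individually. To our knowledge, the complexity of delay minimization on a single signalized artery has not been determined.

The first contribution of this paper is to show that this problem is strongly NP-hard, even for identical lights and for fixed demands in the range stated in the abstract. The difficulty comes from an effect that link-by-link models omit. Successive lights cut a flow burst into slices, and the gaps between slices record decisions made far upstream. The second contribution is to show that an additive error $N^{1-\varepsilon}$ is just as hard to achieve, also under Poisson arrivals such as those simulated in [1]. The proof uses two standard tools: the max-plus description of tandem queues [14] and the play operator of hysteresis theory [15].

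Section II formulates the problem and states the theorem. Section III describes how delays propagate along an artery. Section IV gives the reduction. Section V records what can be computed efficiently, and Section VI concludes.

## II. PROBLEM FORMULATION

Number the intersections $1,\dots,N$ from West to East. The transit time between $i$ and $i+1$ is $\tau_i$ in both directions, and $T_i=\sum_{j<i}\tau_j$. As in [1], vehicles do not turn and roads do not block. Queues are held at the stop line. This is the model of [10], and the transit delay model of [1] with vehicle length zero.

**Traffic Light Control.** We choose units in which the cycle length and the saturation flow rate are both 1. Light $i$ is GREEN for both artery directions during $\phi_i+[0,\frac12)+\mathbb Z$ and RED otherwise. The controllable parameters are the offsets $\phi=(\phi_1,\dots,\phi_N)$. Under stationary arrivals the mean side road queues do not depend on $\phi$, so we omit them.

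### A. Flow Modeling

At light $i$ we use the moving clock $t-T_i$ for eastbound traffic and $t+T_i$ for westbound traffic. Transit takes no time on these clocks. GREEN starts at time $-p_i$ on the eastbound clock and at $-p_i'$ on the westbound clock, modulo 1, where

$$p_i\equiv T_i-\phi_i,\qquad p_i'\equiv p_i-2T_i \pmod 1. \tag{1}$$

We call $p_i$ and $p'_i$ the *phases* of the light.

Consider one direction, and number its lights in the order in which they are visited. Let $A(t)$ be the cumulative arrivals and $G_i(u,t)$ the GREEN time of light $i$ in $[u,t]$. In steady state, the total content of the first $i$ queues is

$$Q_0=0,\qquad Q_i(t)=\sup_{u\le t}\,\big[Q_{i-1}(u)+A(t)-A(u)-G_i(u,t)\big]. \tag{2}$$

**Assumption 1.** In each direction, one of the following holds:

- $A(t)=\lambda t$ with $\lambda\le\frac12$.
- $A$ has stationary increments with mean rate $\lambda<\frac12$, and $E\sup_{u\le t}[A(t)-A(u)-(\lambda+\delta)(t-u)]=O(1/\delta)$ as $\delta\downarrow0$.

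Poisson arrivals satisfy the last condition by the Pollaczek–Khinchine formula.

### B. TLC Optimization Problem

The cost of one direction is $\int_0^1E\,Q_N(t)\,dt$. Let $J_E$ and $J_W$ be the two costs, and set

$$J(\phi)=J_E+J_W,\qquad J^*=\inf_\phi J(\phi).$$

Thus $J$ is the long-run mean total artery queue content. We write $\lambda$ for the eastbound rate and $\lambda'$ for the westbound rate, so the degrees of saturation are $2\lambda$ and $2\lambda'$. Set

$$\eta=\tfrac12-\lambda,\qquad \eta'=\tfrac12-\lambda',\qquad \kappa=\lambda'-\lambda .$$

**Theorem 1.** *Fix rational rates with $0<\lambda<\frac12$ and $0\le\eta'\le\eta/8$, arrival processes with these rates that satisfy Assumption 1, and $\varepsilon>0$. Given the transit times, it is NP-hard to*

- *compute $J^*$ within an additive error $N^{1-\varepsilon}$, or*
- *find offsets with $J(\phi)\le J^*+N^{1-\varepsilon}$.*

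*This remains true when all transit times lie in $[0.46,0.54]$ and have a common denominator at most $N$.*

Since $J^*=O(N)$, there is no fully polynomial approximation scheme unless P = NP. For comparison, transit times all equal to $\frac12$ allow perfect green waves in both directions.

## III. DELAY PROPAGATION

### A. Constant Arrival Rates

Consider one direction with constant rate $\lambda\in(0,\frac12]$. Let $X_i=Q_i(-p_i)$ be the backlog when light $i$ turns GREEN. Let $\langle h\rangle\in(0,1]$ be the representative of $h$ modulo 1, and define

$$f(h)=\min\{h-\eta,\lambda\}-\lambda h .$$

**Lemma 1.** *The cost of the direction lies between $\max_iX_i-1$ and $\max_iX_i$, and*

$$X_j=\max\Big\{\tfrac\lambda2,\ \max_{i<j}\big[X_i+f(\langle p_j-p_i\rangle)\big]\Big\}. \tag{3}$$

*For any real representatives of the phases, $Y_i=X_i+\lambda p_i$ satisfies, for $i<j$,*

$$Y_j-Y_i\ge\min\{p_j-p_i-\eta,\ \lambda\}, \tag{4}$$

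$$Y_j-Y_i\ge\min\{p_j-p_i+\tfrac12,\ 0\}. \tag{5}$$

*Proof.* Assume inductively that $Q_{j-1}$ is 1-periodic with slopes in $[\lambda-1,\lambda]$. As a function of $u$, the bracket in (2) is nondecreasing during GREEN and nonincreasing during RED. It does not increase when $u$ moves back by a cycle. Hence the supremum is attained at $t$ or at the latest start of RED. For $v\in[-\frac12,\frac12)$ this gives

$$Q_j(v-p_j)=\max\{Q_{j-1}(v-p_j),\ X_j+\lambda v-v^+\},$$

where $X_j=Q_{j-1}(-p_j-\frac12)+\frac\lambda2$. This continues the induction. Unrolling the formula gives (3) and $\max Q_N=\max_iX_i$. The bounds on the cost follow from the slope bounds.

We next show that $X_j\ge X_i+f(h)$ for every real $h\equiv p_j-p_i$.

- For $0<h\le1$, this follows from (3).
- For $h\le0$, use $f(h)\le-\eta\le f(\langle h\rangle)$.
- For $h>1$, the slope bound gives $X_j\ge Q_i(-p_j)\ge X_i-\lambda(h-1)=X_i+f(h)$.

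Taking $h=p_j-p_i$ gives (4), and taking $h=p_j-p_i+1$ gives (5). ∎

### B. Stochastic Arrivals

**Lemma 2.** *Under Assumption 1, replacing the arrivals by constant flows with the same rates changes $J(\phi)$ by $O(\sqrt N)$, uniformly in the offsets and transit times.*

*Proof.* Iterating (2),

$$Q_N(t)=\sup_{u_0\le\dots\le u_N=t}\Big[A(t)-A(u_0)-\sum_iG_i(u_{i-1},u_i)\Big]. \tag{6}$$

The expected supremum is at least the supremum of the expectations, so constant arrivals give a lower bound.

By Assumption 1, the stochastic cost exceeds the cost at constant rate $\lambda+\delta$ by $O(1/\delta)$. At a constant rate not exceeding $\frac12$ we may require $u_i-u_{i-1}\le1$ in (6), since otherwise $u_0,\dots,u_{i-1}$ can be advanced by a cycle without loss. Raising the rate by $\delta\le\eta$ therefore adds at most $\delta N$. Take $\delta=\min\{\eta,N^{-1/2}\}$. ∎

## IV. COMPLEXITY OF BI-DIRECTIONAL TLC

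We reduce from Exact Cover by 3-Sets, which is NP-complete [16]. Given triples $S_1,\dots,S_r\subset\{1,\dots,q\}$, it asks whether some subfamily contains every element exactly once. By adding disjoint triples of new elements, we may assume that $q$ is large and that some element lies in exactly one triple. Implied constants depend only on the fixed data of Theorem 1. Arrivals are constant until Section IV-F.

The idea is as follows. The lights come in pairs, and each pair keeps the heavy westbound flow in one compact burst. Under a westbound green wave, the eastbound GREEN arrives slightly earlier at each pair. The longest paths in (3) then visit about every $K$th pair, so there are $K$ competing families of paths. We assign some families to each element. For each triple there is one link where it may pay to delay the westbound flow instead. Doing so gives a small benefit, but lengthens the paths assigned to the three elements of that triple.

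### A. Construction of the Artery

Set

$$K=(100qr)^2,\qquad w=K^{-6},\qquad \gamma=K^{-8},\qquad k=\frac{3(w+\gamma)}q,$$

$$\nu=\frac{\eta}{K-1},\qquad s=\nu+\frac\lambda K,\qquad \sigma=\nu-\kappa s,\qquad b=\frac{\sigma+k}{1-\kappa}.$$

Then $Ks=\frac12+\nu$ and $k\le w$. The numbers $\nu,s,\sigma,b,s-\nu,\nu-b$ are all positive and of order $1/K$. As $K\to\infty$,

$$\sigma/s\to\eta+\eta'>8\eta'. \tag{7}$$

There are pairs $n=0,\dots,H$, and pair $n$ consists of the lights $(n,1),(n,2)$ in eastbound order. Link $n$ joins pairs $n-1$ and $n$. We take $H=MP$, where $P=K^{13}+6K(r+1)$, and repeat a pattern of period $P$. Each of the $M$ periods is called a *copy*. Using indices relative to the start of a copy:

- The pairs in $[0,K^2)$ form its *entrance*, and those in $(K^2,K^{13})$ form its *approach*.
- Link $n_i=K^{13}+6Ki$ is the *choice link* of $S_i$, for $1\le i\le r$.
- The *band* of element $e$ consists of the residues in $[30re,\,30re+10r]$ modulo $K$.
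- We put $d_n=w$ if, for some $i$, we have $n_i-K<n<n_i$ and $n$ lies in the band of an element of $S_i$. Otherwise $d_n=0$.

Let $a(m,n)$ count the choice links among the links $m+1,\dots,n$, and set

$$C_n=ns-b\,a(0,n)-d_n,\qquad J_0=\lambda H/K-\lambda C_H .$$

The transit time within a pair is $(1-\eta')/2$. The transit time on link $n$ is $(1+\eta'+C_n-C_{n-1})/2$. These lie in $[0.46,0.54]$, because $\eta'<\frac1{16}$ and $0<C_n-C_{n-1}<2s$. By (1), representatives of the phases can be chosen with

$$p_{n,1}=p'_{n,1}+C_n,\qquad p_{n,2}=p'_{n,2}+C_n-\eta'. \tag{8}$$

### B. Hops and Their Surplus

Suppose that each link carries a number $\beta_n\ge0$. It will measure how far the offsets depart from the westbound green wave on that link. Write $\beta(m,n)=\sum_{m<l\le n}\beta_l$.

A *hop* goes from a pair $m$ to a pair $n>m$ and covers the links between them. An *$L$-hop* has $n-m=L$, and a *path* is a sequence of consecutive hops. Define the length and the *surplus* of a hop by

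$$h=C_n-C_m-\beta(m,n),$$

$$V=\min\{h-\eta,\lambda\}+(1-\kappa)\beta(m,n)-(n-m)\lambda/K. \tag{9}$$

We also use the abbreviations

$$a=a(m,n),\qquad B=\beta(m,n)+ab,\qquad j=n-m-K,\qquad z=B-js .$$

Since $h=\frac12+\nu-z+d_m-d_n$, substitution in (9) gives

$$V=\min\big\{(1-\kappa)z,\ \ \sigma+\kappa(s-z)+d_m-d_n\big\}+j\sigma-(\sigma+k)a. \tag{10}$$

The first entry attains the minimum exactly when $z\le\nu+d_m-d_n$. For a path, $V$ and $B$ denote the sums over its hops.

### C. Instances with an Exact Cover

**Lemma 3.** *If there is an exact cover, then $J^*\le J_0-M\gamma+O(1)$.*

*Proof.* Fix an exact cover, and call the choice links of its triples *selected*. Put $\beta_n=s-b$ on selected links and $\beta_n=0$ elsewhere. Choose the offsets so that $p_{n,1}=p_{n,2}=C_n-\beta(0,n)$.

**Westbound cost.** Write $t_n=\beta(0,n)$. Modulo 1, light $(n,2)$ is GREEN on $[t_n-\eta',t_n+\lambda')$, and light $(n,1)$ is GREEN on $[t_n,t_n+\frac12)$. The first pair visited therefore releases a full-rate burst on $[t_H,t_H+\lambda']$, at cost $O(1)$.

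Suppose that such a burst leaves pair $n$. Pair $n-1$ stops only its last $\beta_n$ units. It releases them during $[t_{n-1}+1,t_n+1]$, immediately ahead of the next burst. This restores the burst on $[t_{n-1},t_{n-1}+\lambda']$ modulo 1, and each stopped unit waits $1-\lambda'$. Hence

$$J_W=(1-\lambda')\beta(0,H)+O(1).$$

**Eastbound cost.** The second light of a pair has no queue, so each pair acts as one light. For a hop, let $V^\circ$ be (9) with $\min\{h-\eta,\lambda\}$ replaced by $f(\langle h\rangle)+\lambda h$. Thus $V^\circ=V$ when $0<h\le1$. A path in (3) can be extended to run from $0$ to $H$ at a loss of at most 2. Summing over its hops and adding $J_W$,

$$J\le J_0+\max_{\text{paths }0\to H}\sum V^\circ+O(1). \tag{11}$$

We have $h\ge0$, with equality only for a 1-hop over a selected link. A hop with $h\le1$ covers at most one choice link. The cases are as follows.

1. *$h=0$.* Then $V^\circ=-k$.
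2. *$h>1$.* If the hop covers $a_1$ selected links, then $(1-\kappa)\beta(m,n)\le a_1\lambda/K$ and $h\le(n-m-a_1)s+w$. Since $f\le\lambda/2$,
$$V^\circ\le\frac\lambda2+\lambda h-\frac{\lambda(h-w)}{Ks}\le-\frac{\lambda h}3 .$$
3. *$0<h\le1$ and $a=0$.* By (10), $V\le-j(s-\nu)$ for $j\ge0$, and $V\le(j+1)\nu+d_m-d_n$ for $j<0$. If $j=-1$ then $d_m=0$, since otherwise the hop would cover a choice link.
4. *$0<h\le1$, over a selected link.* The two bounds on $V$ in case 3 hold with $j$ replaced by $j-1$ and with $k$ subtracted.
5. *$0<h\le1$, over an unselected choice link.* Then $V\le-j(s-\nu)$ for $j\ge0$, and $V\le w-\sigma$ for $j<0$.

Call a hop *regular* if it falls under case 1, case 3 with $j\in\{-1,0\}$, case 4 with $j\in\{0,1\}$, or case 5 with $j=0$. A regular hop changes the residue modulo $K$ by at most one. It has $V^\circ\le d_m-k$ if it covers a selected link, and $V^\circ\le0$ otherwise. An irregular hop that meets $\ell$ copies has $V^\circ\le-\Omega(\ell/K)\le-2rw\ell$.

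Suppose that all hops meeting a given copy are regular. At most $8r$ hops separate those covering its first and last choice links, whereas distinct bands are at least $20r$ apart. The hops over its choice links therefore start in at most one band. The element of that band lies in exactly one selected triple. So the copy contributes at most $w-kq/3=-\gamma$.

In any other copy the regular hops contribute at most $rw$, and we can charge $-2rw$ to an irregular hop. The maximum in (11) is therefore at most $-M\gamma$. ∎

### D. Instances without an Exact Cover: Choice of Path

Now let the numbers $\beta_n\ge0$ be arbitrary. Formally extend the artery beyond $H$ with $\beta_n=d_n=0$ and no choice links, and regard all $n\ge H$ as one more entrance.

**Lemma 4.** *Suppose that there is no exact cover. From any pair in the entrance of a copy, there is a path to a later entrance of one of two types:*

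- *Heavy: $B\ge1/100$ and $V\ge8\eta'B$.*
- *Light: $B<1/100$ and $V\ge-\gamma/4$, and the path contains $K^{10}$ consecutive $K$-hops within the approach of the copy.*

*Proof.* **Greedy hops.** The *greedy hop* from a pair uses the least $j\ge0$ for which $z\le s$. It exists because of the extension, and minimality gives $0\le z\le s$. By (10):

1. If $a=0$ and $j=0$, then $V\ge\min\{(1-\kappa)z,\ \sigma-w\}$.
2. If $a=1$ and $j=0$, then $z\ge b$ and $V\ge\min\{(1-\kappa)(z-b),\ \kappa(s-z)-w-k\}$.
3. If $a=1$ and $j=1$, then $V\ge\min\{(1-\kappa)z,\ \sigma-w\}-k$.
4. Otherwise $j\ge\max\{1,2a\}$, because choice links are at least $6K$ apart. Then $V\ge\sigma/2$.

Thus a greedy hop has $V\ge-2w$, and $V\ge0$ if $a=0$. Moreover, if $V\le\zeta$ with $w\le\zeta\le K^{-3}$, then one of the following holds:

$$\begin{aligned}&a=j=0\ \text{ and }\ (1-\kappa)B\le V;\\ &a=1,\ \ j\le1,\ \text{ and } B \text{ is within } O(\zeta) \text{ of } b \text{ or of } s.\end{aligned} \tag{12}$$

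Concavity in $z$ also gives $V\ge(\sigma/s)B-d_n-(\sigma+k)a$.

A *greedy run* takes greedy hops until it lands in a later entrance. Each entrance that it jumps over contributes at least $K/3$ to $B$. Hence it meets the choice links of at most $1+3B/K$ copies. It lands at most once per choice link on a pair with $d_n>0$. Summing the last inequality,

$$V\ge(\sigma/s-o(1))B-O(K^{-1/2}). \tag{13}$$

Every path used below is a greedy run, possibly preceded by an initial part within the copy that has $B=O(K^{-1/2})$ and $V\ge-1/K$. If its total $B$ is at least $1/100$, it is heavy by (7) and (13).

If $B<1/100$, the path jumps over no entrance, and fewer than $K$ of its greedy hops have $j\ge1$. The initial parts will use fewer than $K$ hops other than $K$-hops in the approach. The required string of $K$-hops then exists by the pigeonhole principle. It remains to obtain $V\ge-\gamma/4$ when $B<1/100$.

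**Step 1: changing the residue.** Let $\Gamma$ be the greedy run from the given pair. We are done unless it has $B<1/100$ and $V<0$. In that case its positive surpluses sum to at most $2rw\le K^{-5}$. By (12), its hops with $a=0$ are $K$-hops with total $B=O(K^{-5})$. Each of its other hops has $B\le s+O(K^{-5})$.

Any $K$-hop within the range of $\Gamma$ is covered by two consecutive hops of $\Gamma$. By (10), it has $V\ge0$ if $a=0$, and $V\ge-O(K^{-5})$ if $a=1$.

Some $K$ consecutive hops of $\Gamma$ in the approach have total $B\le\gamma/4$. A $(K-1)$-hop there has $V=-\kappa B$. By taking fewer than $K$ such hops, and $K$-hops elsewhere, we can move to any residue at a loss of at most $\gamma/4$. Consequently:

- every pair in $[K^{13},K^{13}+K)$ can be reached with $V\ge-\gamma/4$;
- every pair in $[K^{13},P-K]$ can be reached with $V\ge-K^{-4}$.

**Step 2: the choices are nearly binary.** Suppose that the greedy hop from some pair in $[K^{13},P-K]$ has $V\ge K^{-3}$. Go to that pair and continue greedily. If the result is not heavy, its surplus is at least $K^{-3}-K^{-4}-2rw>0$, and we are done.

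We may therefore apply (12) with $\zeta=K^{-3}$ at all these pairs. Consider $K$ consecutive links in $(K^{13},P]$, none of them a choice link. The greedy hop from their start cannot have $a=1$, since it would then have $B>s+b$. These links thus have total $\beta=O(K^{-3})$. Applying (12) at $n_i-1$ now shows that $b+\beta_{n_i}$ is within $O(K^{-3})$ of $b$ or of $s$.

Let $F$ be the set of $i$ for which it is close to $s$. For $i\in F$ put

$$\xi_i=b+\beta(n_i-K-1,\,n_i+K)-s .$$

**Step 3: testing an element.** For an element $e$, start at the pair $K^{13}+30re$. Use $K$-hops, except that the choice link of $i\in F$ is crossed by a $(K+1)$-hop when $e\notin S_i$ and $\xi_i>0$. Stop after passing $n_r+K$. This path remains in the band of $e$.

By (10), its hops with $a=0$ have $V=(1-\kappa)B\ge0$. Its hops over choice links outside $F$ also have $V\ge0$. For $i\in F$ there are two possibilities:

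- A $K$-hop contributes at least $w\mathbf 1_{e\in S_i}-\kappa\xi_i-k$.
- A $(K+1)$-hop, together with its two neighboring hops, contributes at least $(1-\kappa)\xi_i-k$.

Let $\mu_e$ count the $i\in F$ with $e\in S_i$. Put $Z=\sum_{i\in F}|\xi_i|$, and let $Z_e$ be the part of this sum with $e\in S_i$. Since $0<\kappa<\frac12$, the path has surplus at least

$$v_e=w\mu_e-k|F|+\kappa Z-2Z_e .$$

Because $\sum_e\mu_e=3|F|$ and $\sum_eZ_e=3Z$, for large $q$ we have

$$\sum_ev_e=-3\gamma|F|+(\kappa q-6)Z\ \ge\ -3r\gamma+Z.$$

Suppose that every $v_e$ is negative. Then $F\ne\emptyset$, $Z\le3r\gamma$, and every $v_e\ge-3r\gamma$. It follows that

$$w|\mu_e-\mu_{e'}|\le9r\gamma<w\quad\text{for all } e,e'.$$

So all $\mu_e$ are equal and positive. Some element lies in only one triple, so they all equal 1. Then $F$ is an exact cover, a contradiction.

Hence some $v_e\ge0$. Reach the start of its path by Step 1, follow that path, and finish with a greedy run. If the result is not heavy, the final run covers no choice link, and the total surplus is at least $-\gamma/4$. ∎

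### E. Instances without an Exact Cover: Cost Bound

**Lemma 5.** *If there is no exact cover, then $J(\phi)\ge J_0-M\gamma/2-O(1)$ for all offsets $\phi$.*

*Proof.* **Defining $\beta$.** List the lights from $(H,1)$ to $(0,1)$ in westbound order. Choose representatives $p'$ whose consecutive differences lie in $[-\frac12,\frac12]$, and define $p$ by (8).

We apply the play operator [15] to this list. Set $y=p'$ at the first light. At each subsequent light, move $y$ to the nearest point of $[p'-\eta',p']$. Let $\beta_n$ be the total upward movement of $y$ in the two steps

$$(n,1)\to(n-1,2)\to(n-1,1).$$

Let $\Delta Y$ and $\Delta Y'$ be the increases of the quantity $Y$ of Lemma 1 in the eastbound and westbound directions, between the lights $(0,1)$ and $(H,1)$. We have $p'_{0,1}-p'_{H,1}\le\beta(0,H)+\eta'$. Lemma 1 and (8) therefore give

$$J\ge\Delta Y+\Delta Y'-\lambda C_H-\kappa\beta(0,H)-3. \tag{14}$$

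Put $u_n=p_{n,1}-p_{n,2}\le\frac12+\eta'$ for $n<H$, and $\alpha_n=p'_{n,1}-y_{n,1}\ge0$. For $m<n$, both $y_{m,1}$ and $y_{m,2}$ are at most $y_{n,1}+\beta(m,n)$. Also, $p'_{m,2}-\eta'$ is at most $y_{m,2}$ and equals $y_{m,1}+\alpha_m-u_m$. Hence a hop from $m$ to $n\le H$ satisfies

$$p_{n,1}-p_{m,2}\ge h+\alpha_n+(u_m-\alpha_m)^+. \tag{15}$$

**Eastbound bound.** Apply Lemma 4 repeatedly, starting from pair $0$. This gives a path to some $n\ge H$, made of at most $M$ *stages*, each heavy or light. Let $B_{\rm h}$ be the total $B$ of the heavy stages.

In each light stage choose an *anchor*: a pair in the approach with $u_n\le\gamma/4$. If there is none, choose any pair in the approach and call the stage *loose*. Let $L$ be the number of loose stages.

By (4) and (15), $Y$ increases along each hop by at least $\min\{h-\eta,\lambda\}$. A loose stage allows a better bound. Replace $(K-1)K^9$ consecutive $K$-hops in its approach by $K^{10}$ hops of $K-1$ links. This lowers $V$ by less than 1, since $B<1/100$.

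Each new hop has $h\le\frac12-\lambda/K$. Of any two consecutive new hops, one has an excess of at least $\gamma/8$ over $h$ in (15). The bound (4) therefore improves by at least $K^{10}\gamma/16\ge2$ in total. The net improvement is at least 1.

By (5), $Y$ does not decrease between consecutive pairs, and it decreases by at most $(u_n-\frac12)^+\le\eta'$ within pair $n$. If $u_n>\frac12$, then $y$ rises by at least $\frac12-2\eta'>\frac38$ within that pair, so this step belongs to a heavy stage. These decreases sum to at most $3\eta'B_{\rm h}$.

Discarding the last hop, which may end beyond $H$, loses at most $\lambda$. Summing (9) over the path now gives

$$\Delta Y\ge\frac{\lambda H}K-(1-\kappa)\beta(0,H)+5\eta'B_{\rm h}+L-\frac{M\gamma}4-1. \tag{16}$$

**Westbound bound.** Index the lights in westbound order. By (5), $Y'$ is nondecreasing. We have $y=p'$ initially and after every downward move, and $y=p'-\eta'$ after every upward move.

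Group together the upward moves that are not separated by a downward move. Each group defines an interval $[i,j]$ of lights, from the preceding downward move (or the first light) to its last upward move. These intervals do not overlap. The rise of $y$ on $[i,j]$ is $p'_j-p'_i-\eta'$, and we call this expression the *value* of an interval. The values sum to $\beta(0,H)$.

Cut these intervals at the anchors:

- If the stage is not loose, remove the step between the two lights of its anchor. This lowers the total value by at most $u_n^+\le\gamma/4$.
- If the stage is loose, cut at one light of its anchor. This lowers the total value by at most $\eta'\le1$.

Each resulting piece meets at most two light stages. By (4), $Y'$ increases over a piece by at least its value, provided that $D=p'_j-p'_i\le\frac12$.

If $D>\frac12$, cut the piece further. From the current light, go to the last light of the piece whose phase exceeds the current phase by at most $\frac12$. All later lights exceed the current phase by more than $\frac12$. So if this creates $\ell$ subpieces, then $D>\frac12\lfloor\ell/2\rfloor$. The value lost is $(\ell-1)\eta'\le4\eta'D$.

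On this piece, the rise of $y$ within heavy stages is at least $D-\eta'-\frac2{100}\ge\frac45D$. The losses from the further cuts thus sum to at most $5\eta'B_{\rm h}$. Therefore

$$\Delta Y'\ge\beta(0,H)-5\eta'B_{\rm h}-L-\frac{M\gamma}4. \tag{17}$$

Substituting (16) and (17) in (14) proves the lemma. ∎

### F. Proof of Theorem 1

We may assume $\varepsilon<\frac12$. Take $M=K^{\lceil22/\varepsilon\rceil}$. The artery has $N=2MP+2$ lights and is constructed in polynomial time. Its transit times have a common denominator $O(qK^9)$, which is at most $N$.

By Lemmas 2, 3 and 5,

$$\begin{aligned}J^*&\le J_0-M\gamma+O(\sqrt N)&&\text{if there is an exact cover},\\ J^*&\ge J_0-M\gamma/2-O(\sqrt N)&&\text{otherwise.}\end{aligned}$$

The gap $M\gamma/2$ is of order $NK^{-21}$, while $\sqrt N\le N^{1-\varepsilon}\le NK^{-22}$. An estimate of $J^*$ within $N^{1-\varepsilon}$ therefore decides the instance. So do offsets within $N^{1-\varepsilon}$ of optimal, since (3) and Lemma 2 evaluate their cost within $O(\sqrt N)$ in polynomial time. ∎

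## V. TLC SCALABILITY

The following observations show where the hardness stops. Part (a) is classical (see [7] for saturated flows), and part (b) is a routine block decomposition.

**Proposition 1.** *In the model of Section II:*

*(a) If only one direction carries traffic, or if both have constant rate $\frac12$, then a green wave for a loaded direction is optimal.*

*(b) For each integer $\ell\ge2$, offsets with cost at most $J^*+O(N/\ell+\sqrt N)$ can be found in $N\ell^{O(\ell)}$ arithmetic operations.*

*Proof.* (a) With one direction, $Q_N\ge Q_1$, and equality holds when all phases coincide.

With both directions saturated, every light discharges throughout its GREEN. A phase difference $h$ on link $i$ then costs $\frac12(\|h\|+\|2\tau_i-h\|)$, where $\|\cdot\|$ is the distance to the nearest integer. This is minimized at $h=0$.

(b) By Lemma 2 we may assume constant arrivals. Rounding the offsets to multiples of $1/\ell$ changes (6) by $O(N/\ell)$. By Lemma 1, $J$ is within 2 of a sum of two longest-path values, with edge weights in $[-1,1]$. Cutting the artery into blocks of $\ell$ lights changes these values by $O(1)$ per cut. It suffices to enumerate the rounded offsets in each block separately. ∎

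Taking $\ell$ of order $\log N/\log\log N$ gives an error $o(N)$ in polynomial time. The exponent in Theorem 1 is thus best possible.

Unless NP ⊆ BPP, Theorem 1 also excludes randomized polynomial-time methods. These include simulation-driven gradient methods run for polynomially many steps. An IPA iteration can be inexpensive, as shown in [1]. Even so, polynomially many iterations cannot guarantee offsets within $N^{1-\varepsilon}$ of optimal on every two-way artery.

## VI. CONCLUSION AND FUTURE WORK

We have shown that delay-optimal offset selection is strongly NP-hard on a single two-way artery with identical lights. The hardness persists up to an additive error $N^{1-\varepsilon}$, over a range of fixed unbalanced demands, under constant or stochastic arrivals. It is a worst-case asymptotic result, and the arteries used in the reduction are very long.

The proof needs unequal demands, with the heavier direction having at most one eighth of the spare capacity of the lighter one. It does not settle (a) balanced demands below saturation, (b) light traffic in both directions, or (c) lights that may change their GREEN times in response to the queues.

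## REFERENCES

[1] Y. Chen and C. G. Cassandras, "Scalable adaptive traffic light control over a traffic network including transit delays," arXiv:2305.09024, 2023.

[2] Y. Chen and C. G. Cassandras, "Scalable adaptive traffic light control over a traffic network including turns, transit delays, and blocking," arXiv:2404.17479, 2024.

[3] J. T. Morgan and J. D. C. Little, "Synchronizing traffic signals for maximal bandwidth," *Operations Research*, vol. 12, 1964.

[4] R. E. Allsop, "Selection of offsets to minimize delay to traffic in a network controlled by fixed-time signals," *Transportation Science*, vol. 2, 1968.

[5] N. H. Gartner, J. D. C. Little, and H. Gabbay, "Optimization of traffic signal settings by mixed-integer linear programming, Part I," *Transportation Science*, vol. 9, 1975.

[6] R. Hassin, "A flow algorithm for network synchronization," *Operations Research*, vol. 44, 1996.

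[7] G. F. Newell, "Synchronization of traffic lights for high flow," *Quarterly of Applied Mathematics*, vol. 21, 1964.

[8] Y. Ouyang, R. Y. Zhang, J. Lavaei, and P. Varaiya, "Large-scale traffic signal offset optimization," arXiv:1911.08368, 2019.

[9] M. J. Panaggio, B. J. Ottino-Löffler, P. Hu, and D. M. Abrams, "Symmetry breaking in optimal timing of traffic signals on an idealized two-way street," *Physical Review E*, vol. 88, 032801, 2013.

[10] A. Muralidharan, R. Pedarsani, and P. Varaiya, "Analysis of fixed-time control," arXiv:1408.4229, 2014.

[11] G. Wünsch, *Coordination of Traffic Signals in Networks*, Ph.D. thesis, TU Berlin, 2008.

[12] E. Köhler and M. Strehler, "Traffic signal optimization using cyclically expanded networks," *Networks*, vol. 65, 2015.

[13] Y. Disser, M. Klimm, and E. Lübbecke, "Scheduling bidirectional traffic on a path," arXiv:1504.07129, 2015.

[14] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

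[15] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Springer, 1989.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
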